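# HOW LONG REFITTING CAN KEEP AGENTS UNINFORMED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An observation-deletion reward can be refitted to records of the policy it trains. Recent work shows that this loop can alternate between two policies. We bound how long it can withhold information, assuming finite environments, $T$ queries per episode, exact fitting and optimization, and worst-case initial records.

Suppose each fit mixes the latest policy with uniform querying. In environments with polynomially many actions and outcomes, responses can acquire a vanishing fraction of the self-fitted optimum's information for $2^{2^{\Omega(T)}}$ rounds before recovering. They can also follow a strict cycle of that length. Deciding whether they recover is EXPSPACE-hard for environments described by circuits.

Replay shortens the wait, but it remains superexponential. On $T$ independent bits, one nearly uniform initial source holds every replay scheme that retains it to $o(T)$ bits for $T^{(1-o(1))T}$ rounds. Equal-weight replay averages $T/2-o(1)$ bits after $T^{(1+o(1))T}$ rounds, so this exponent is sharp. Finally, from nearly uniform policies, a KL penalty of weight $T-1$ gives polynomial convergence in value, whereas any weight $o(T)$ can lose almost all the information.

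## 1 INTRODUCTION

Suppose an agent reads an unknown bit and then polls one of two sensors whose values it already knows. It polls the left sensor after a zero and the right sensor after a one. Its last query reads the bit again. A predictor fitted to these records can predict that last reading even when the first is deleted, because the choice of sensor gives it away. The next policy swaps the sensors. Deleting the first reading now makes the predictor confidently wrong, so that reading earns a large reward. The agent has learned nothing more about its environment.

The reward here is the predictive-improvement sum of Elmoznino et al. (2026). Anonymous (2026) studies what happens when its masked predictor is fitted to policy records. With enough independent noiseless bits and an even budget $T$, every maximizer of the self-fitted reward learns $T/2$ bits. That paper also gives a two-query example in which exact refitting has a strict cycle of period two.

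These results leave room for a mild conclusion. Cycles might be short, policies on them might remain informative, and retaining old records might remove them quickly. We show that all three can fail, and bound the extent of each failure. The benchmark is the optimal self-fitted reward $V^*$. Any policy attaining it acquires at least $V^*$ nats.

| Update rule | Constructed failure | Upper bound |
|---|---|---|
| Latest policy mixed with uniform records; $T^{O(1)}$ actions and outcomes | Information $O(V^*/\log T)$ during a transient or cycle of length $2^{2^{\Omega(T)}}$ | A stationary rule has transients and periods at most $2^{2^{O(T\log T)}}$ |
| Any replay weights retaining the initial source; $T$ independent bits | Three bits for $2^{T-7}$ rounds, or $o(T)$ bits for $T^{(1-o(1))T}$ rounds | Equal weights average $T/2-o(1)$ bits after $T^{(1+o(1))T}$ rounds |
| KL penalty $\beta$; nearly uniform initial policy | For $0<\beta<(T-1)/2$, at most $2\beta+2$ bits in the limit | For $\beta=T-1$, information $V^*-1$ after $O(T^2\log\lvert\mathcal A\rvert)$ rounds |

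Each construction starts from records within total variation $2^{-T}$ of uniform querying. Some perturbation is necessary: the first unpenalized response to exactly uniform records always acquires at least $V^*$ nats.

## 2 Reward and refitting

We use the model of Anonymous (2026), with finite latent, action and outcome sets. An episode draws $\theta\sim p$. At each step $k\le T$, a policy chooses $A_k\in\mathcal A$ from the history $h_{k-1}$. It receives $Y_k\in\mathcal Y$, drawn afresh from $p_\theta(\cdot\mid A_k)$. Its information is $U(\pi)=I_\pi(\theta;h_T)$. Logarithms are natural, and we identify policies that have the same law of records.

Put $H_k=(h_{k-1},A_k)$. Let $S_{jk}$ be $H_k$ with $Y_j$ erased, and let $f(\cdot\mid H_k)$ be the exact Bayesian prediction. A masked predictor $m$ defines

$$G(m)=\sum_{1\le j<k\le T}\log\frac{f(Y_k\mid H_k)}{m(Y_k\mid S_{jk})},\qquad R(\pi,m)=\mathbb E_\pi G(m).\tag{1}$$

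The **interventional predictor** $m_{\rm do}$ omits the likelihood of $Y_j$ from the posterior. The **fitted predictor** $m_\mu$ is the conditional law of $Y_k$ given $S_{jk}$ under a source policy $\mu$. Both average $f$ over possible values of $Y_j$. The fitted predictor multiplies the interventional weight of each completed record by

$$\mu[H_k]=\prod_{i\le k}\mu(A_i\mid h_{i-1}).$$

The two predictors therefore agree wherever $\mu[H_k]$ does not depend on the erased outcome.

A mixture of policies selects one component per episode, so $\mu[H_k]$ is linear in the mixture weights. We write $\mathrm{unif}$ for uniform querying. A source is **covering** if it is a mixture with weight at least $1/2$ on $\mathrm{unif}$.

Define $V(\pi)=R(\pi,m_\pi)\ge0$ and $V^*=\max_\pi V(\pi)$. Conditioning each score on $S_{jk}$ gives the identity used by Anonymous (2026):

$$R(\pi,m)=V(\pi)+\sum_{j<k}\mathbb E_\pi\mathrm{KL}\big(m_\pi(\cdot\mid S_{jk})\,\|\,m(\cdot\mid S_{jk})\big).\tag{2}$$

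Appendix A derives a pathwise form of the residual bound of Elmoznino et al. (2026):

$$G(m_{\rm do})\le\mathrm{KL}\big(p(\cdot\mid h_T)\,\|\,p\big),\qquad\text{hence}\qquad V(\pi)\le R(\pi,m_{\rm do})\le U(\pi).\tag{3}$$

Interventional and self-fitted rewards thus certify information. Reward under another policy's predictor can instead come from the divergence in (2).

## 3 Refitting on the latest policy can run a computation

### 3.1 Long transients and strict cycles

Starting from a deterministic policy $\pi_0$, consider

$$\mu_t=(1-\alpha_t)\,\mathrm{unif}+\alpha_t\pi_t,\qquad \pi_{t+1}\in\arg\max_\pi R(\pi,m_{\mu_t}),\qquad \alpha_t\in[2^{-T},1/2].\tag{4}$$

The uniform records define the predictor on every feasible history. The maximum ranges over all adaptive policies. In a tie, any deterministic maximizer may be selected.

**Proposition 1 (latest-policy refitting).** There is a constant $c>0$ with the following property for all sufficiently large even $T$. Each behavior below occurs in some environment with $T^{O(1)}$ actions and outcomes, from some $\pi_0$, for every choice of the $\alpha_t$.

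(a) The first $2^{2^{cT}}$ responses acquire $O(V^*/\log T)$ nats, and a later response acquires $V^*$ nats.

(b) Every response is the unique maximizer and acquires $O(V^*/\log T)$ nats. The responses enter a cycle whose least period is at least $2^{2^{cT}}$.

Moreover, it is EXPSPACE-hard to decide whether some response acquires at least $V^*/2$ nats. Here $\alpha_t=1/2$, the budget is given in unary, the prior is uniform, and Boolean circuits specify the likelihoods and $\pi_0$.

With constant $\alpha_t$ and a fixed tie-breaking rule, (4) iterates a map on at most $|\mathcal A|^{|\mathcal Y|^T}$ deterministic policies. For polynomial-size sets this number is $2^{2^{O(T\log T)}}$. Parts (a) and (b) are therefore optimal up to a logarithmic factor in the top exponent.

The proof stores a computation in the policy's last decision. A **majority network** on $\{0,1\}^n$ assigns each vertex one or three of its hypercube neighbors as inputs. Its state $z_t:\{0,1\}^n\to\{0,1\}$ evolves by giving each vertex the majority value of its inputs. Its **agreement** $a_t$ is the number of inputs holding that majority value, averaged over vertices.

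**Lemma 2 (halting changes agreement).** Fix a deterministic one-tape Turing machine. There is a constant $n_0$ such that the following holds for all large $n$. Take any initial configuration on $L=2^{n-n_0}$ cells from which the head never occupies an end cell. There are a majority network and an initial state with these properties.

(i) $a_t\ge10/8$ for every $t$ below the machine's running time, which may be infinite.

(ii) If the machine halts, then $a_t\le9/8+O(2^{-n})$ for all sufficiently large $t$.

(iii) If it does not halt and $z_t$ has eventual period $P$, then at most $P$ machine configurations recur infinitely often.

(iv) A vertex's inputs and initial value are computable in time polynomial in $n$, given access to individual cells of the initial configuration.

Appendix B proves the lemma. We now make refitting execute such a network.

### 3.2 The last query performs a majority update

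Put $n=\lfloor\varepsilon T\rfloor$, where $\varepsilon\le1/4$ is an absolute constant chosen below. The latent variable consists of a uniform vertex $x\in\{0,1\}^n$ and $T/2$ independent symbols, each uniform on $T^{19}$ values. There are $T^{32}$ actions:

- $n$ noiseless queries to the bits of $x$;
- $T/2$ noiseless queries to the symbols;
- four tests, labeled by $\{0,1\}^2$, which all have the same observation law $p_x$;
- blank queries with a constant outcome, which make up the remainder.

To define $p_x$, put $\chi(x)=\sum_i i\,x_i \bmod (2n+1)$. Its values at a vertex and that vertex's $n$ neighbors are all distinct. A test returns a residue modulo $2n+1$ or a symbol $\bot$, with

$$p_x(y)=\begin{cases}0,&y=\chi(x),\\ 1/4,&y=\chi(x')\text{ for an input }x'\text{ of }x,\\ T^{-3},&y\text{ is any other residue.}\end{cases}\tag{5}$$

The remaining probability goes to $\bot$. Every test outcome except $\chi(x)$ has probability at least $T^{-3}$.

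The **opening** makes one designated blank query $T-n-1$ times and then reads $x_1,\ldots,x_n$. The **network policy** at time $t$ plays the opening and then the test labeled

$$c_t(x)=\Big(z_t(x),\ \big(t+\textstyle\sum_i x_i\big)\bmod 2\Big).\tag{6}$$

It acquires $n\log2$ nats. We take $\pi_0$ to be the network policy at time zero.

Suppose that $\pi_t$ is the network policy. Then $m_{\mu_t}=m_{\rm do}$ on every record except the opening followed by a test. The opening itself earns no reward, and neither does deleting a blank outcome.

Consider a final test with label $c$, and delete the reading of $x_j$. Let $x^j$ be $x$ with bit $j$ flipped. The masked prediction is $(1-\lambda)p_x+\lambda p_{x^j}$ for some $\lambda\in(0,1)$. Unless $c_t(x^j)=c\ne c_t(x)$, we have $\lambda\le1/2$, so the expected score is between zero and $\log2$. In the remaining case,

$$\frac{\lambda}{1-\lambda}=\rho,\qquad \rho=1+\frac{\alpha_tT^{32T}}{1-\alpha_t},\qquad \log(1+\rho)=32\,T\log T+O(T).$$

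The outcome $\chi(x^j)$ is impossible under $p_{x^j}$. It contributes exactly $p_x(\chi(x^j))\log(1+\rho)$ to the expected score. All other test outcomes have masked probability at least $T^{-3}/2$, and together contribute $O(\log T)$ in absolute value.

By (6), neighboring vertices always have different labels. Summing over $j$ and using (5), the expected reward of test $c$ at vertex $x$ is therefore

$$8\,T\log T\cdot\#\{\text{inputs }x'\text{ of }x: c_t(x')=c\}+O(T+n\log T).\tag{7}$$

The implied constant is absolute. Choose $\varepsilon$ so that the error is at most $0.1\,T\log T$ for large $T$.

All inputs of $x$ have second label coordinate $(t+1+\sum_i x_i)\bmod 2$. Their most frequent label is thus $c_{t+1}(x)$, and it leads every other label by at least one input. It is the unique best test. A final query that is not a test earns at most $\log2$.

### 3.3 Halting returns the budget to discovery

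It remains to compare the opening with all other uses of the budget. Under $m_{\rm do}$, the score splits into a symbol part and an $x$ part, because these latent components are independent.

A symbol earns $19\log T$ at its second query and nothing at its other queries. By (3), the $x$ part is at most $n\log2$ on every path. Its expectation is at most $I(x;h_T)$. Symbol queries add nothing to this information, and every other query has at most $T$ outcomes. Hence

$$R(\pi,m_{\rm do})\le\big(9.5\,\mathbb E[\text{symbol queries}]+\mathbb E[\text{other queries}]\big)\log T.$$

The maximum is $9.5\,T\log T$, attained exactly by policies that query every symbol twice. A predetermined schedule of this kind has $m_\pi=m_{\rm do}$. Thus $V^*=9.5\,T\log T$, and every interventional optimum acquires $V^*$ nats.

Now optimize against $m_{\mu_t}$. The blank part of the opening reveals nothing, so every policy is a mixture of two kinds.

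A policy of the first kind leaves the opening during its blank part. It is scored by $m_{\rm do}$, and the best such policy earns $V^*$.

A policy of the second kind completes the blank part. Leaving the opening after that point earns $O(n\log T)$ on every path. Reducing $\varepsilon$ if necessary, this is at most $T\log T$. Completing the opening earns at least $7.9\,T\log T$ at every $x$, by (7). The unique best policy of this kind is therefore the network policy at time $t+1$. Its reward is

$$(8a_t\pm0.1)\,T\log T.\tag{8}$$

Use the network of Lemma 2. While $t$ is below the running time, (8) is at least $9.9\,T\log T>V^*$. By induction, each response is the unique maximizer, executes one network step, and acquires $n\log2=O(V^*/\log T)$ nats.

If the machine halts, (8) eventually falls below $V^*$, so the responses cannot remain network policies forever. The first one that leaves is an interventional optimum and acquires $V^*$ nats.

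For part (a), take a binary counter with $L/2$ digits that halts on overflow. For part (b), let the counter wrap around. The network policies are eventually periodic and determine $z_t$, so Lemma 2(iii) bounds their period below by $2^{L/2}$. Both statements follow with $c=\varepsilon/2$.

For hardness, take an exponential-space machine for an EXPSPACE-complete language. Make it halt on acceptance and loop in place on rejection. A budget $T$ polynomial in the input length gives enough cells. By Lemma 2(iv), circuits for (5) and for $\pi_0$ can be built in polynomial time. Some response acquires at least $V^*/2$ nats exactly when the machine accepts, however ties are resolved. This proves Proposition 1. ∎

## 4 Replay corrects one signal at a time

### 4.1 A sharp exponent for independent bits

Retaining older policies lets the predictor learn that a signal is unreliable. A **replay scheme** starts from a source $\mu_0$. At round $t$, it chooses any mixture $\mu_t$ of $\mu_0,\pi_1,\ldots,\pi_t$ with positive weight on $\mu_0$. It then selects any maximizer $\pi_{t+1}$ of $R(\cdot,m_{\mu_t})$, possibly randomized. The weights may depend on the environment and the entire past. This includes sliding windows, exponential forgetting and optimized weights, provided some initial records are kept.

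We use the model in Proposition 1 of Anonymous (2026), with $T$ independent fair bits and noiseless coordinate queries. For even $T$, its self-fitted optimum is $V^*=(T/2)\log2$.

**Proposition 3 (replay).** Let $T$ and $b$ be even, with $2\le b\le T/4$, and put $B=\tfrac12b^{\,T-2b-2}$.

(a) In the bit model there is a covering source $\mu_0$, within total variation $2^{-T}$ of uniform querying, such that under every replay scheme each of $\pi_1,\ldots,\pi_B$ acquires exactly $b+1$ bits. If responses are deterministic and each source retains fewer than $B$ of them, this holds at every round.

(b) In any finite environment with covering $\mu_0$, giving equal weight to $\mu_0,\pi_1,\ldots,\pi_t$ at each round ensures

$$\frac1N\sum_{t=1}^NU(\pi_t)\ge V^*-\frac{T^2(|\mathcal A||\mathcal Y|)^T\log(1+2N|\mathcal A|^T)+T\log|\mathcal Y|}{N}.\tag{9}$$

Taking $b=2$ gives three bits for $2^{T-7}$ rounds. Taking $b$ of order $T/\log T$ gives $o(T)$ bits for $T^{(1-o(1))T}$ rounds. In the same model, the error in (9) is $o(1)$ once $N\ge T^5(2T)^T$. Recovering any fixed fraction in $(0,1)$ of the $T/2$ bits thus takes $T^{(1+o(1))T}$ rounds in the worst case. Up to the lower-order term in the exponent, this is the number of all query sequences.

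Appendix C proves part (b). We prove part (a) here.

### 4.2 Unused signals remain profitable

In the bit model, deleting $Y_j$ affects the prediction of $Y_k$ only when $j$ and $k$ are the first and second queries of one coordinate. Call this a confirmation. If $H_k^j$ is $H_k$ with $Y_j$ flipped, the confirmation earns

$$\log\left(1+\frac{\mu[H_k^j]}{\mu[H_k]}\right).\tag{10}$$

Put $\ell=T-2b-2$. A **template** is a query sequence

$$1,\quad 2,2,\ 3,3,\ \ldots,\ b+1,b+1,\quad u,\quad 1,\qquad u\in\{2,\ldots,b+1\}^\ell.$$

The word $u$ queries only confirmed coordinates, so it serves purely as a signal.

Split the words into two sets $W_0,W_1$ of size $B$. On each set choose a probability distribution $\nu$ whose values are distinct and at least $b^{-\ell}$. This is possible because their mean is $2b^{-\ell}$. With probability $2^{-T}$, the source $\mu_0$ follows a template and draws $u$ from $\nu$ on $W_{\theta_1}$. Otherwise it queries uniformly.

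Assume inductively that $\pi_1,\ldots,\pi_t$ follow templates almost surely. Consider a confirmation on a path that is not a template. If the path has already left all templates, only the uniform component contributes to (10). Otherwise the confirmation occurs among the first $2b+1$ queries, where no component uses outcomes. In both cases it earns $\log2$. Such a path earns at most $(T/2)\log2$ in total.

Now fix $(\theta_2,\ldots,\theta_{b+1})$. Call a word **used** if some earlier response plays it with positive probability under either value of $\theta_1$. For an unused word in $W_{1-\theta_1}$, the final confirmation earns

$$\log\left(2+\frac{2^{-T}T^T}{1-2^{-T}}\,\nu(u)\right)>T\log\frac{T}{2b}\ge T\log2.\tag{11}$$

The replay weight of $\mu_0$ has cancelled, so no choice of weights can lower this reward. For an unused word in $W_{\theta_1}$, the final confirmation earns less than $\log2$. The earlier confirmations contribute $b\log2$ on every template.

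Suppose that both sets contain an unused word, for every value of $(\theta_2,\ldots,\theta_{b+1})$. Then, for every $\theta$, all reward-maximizing query sequences are templates. The best words depend only on $\theta_1,\ldots,\theta_{b+1}$, which are observed before the word begins. One policy can therefore attain the pathwise maximum for every $\theta$. Every maximizer must do so almost surely, and so it acquires exactly $b+1$ bits.

The values in (11) are distinct. For each $\theta_1$, even a randomized maximizer can play at most one unused word, and that word lies in $W_{1-\theta_1}$. Each set therefore loses at most one unused word per round. The induction continues through $\pi_B$.

Finally, suppose the source retains fewer than $B$ deterministic responses. At each value of $(\theta_1,\ldots,\theta_{b+1})$, some word in $W_{1-\theta_1}$ is played by none of them. Its final confirmation earns at least (11), since use under the flipped value of $\theta_1$ only increases (10). The induction then continues forever. ∎

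## 5 A stabilizing penalty must grow with the budget

In both constructions, a response abandons its predecessor's behavior in one step. We can limit this movement by penalizing the divergence $\mathrm{KL}(\pi\|\pi_t)$ between record laws:

$$\pi_{t+1}=\arg\max_\pi\big\{R(\pi,m_{\pi_t})-\beta\,\mathrm{KL}(\pi\|\pi_t)\big\}.\tag{12}$$

**Proposition 4 (penalized refitting).** Let $T\ge2$.

(a) If $\beta\ge T-1$, then in every finite environment, from every covering $\pi_0$,

$$U(\pi_N)\ge V(\pi_N)\ge V^*-\frac{\beta\log(2|\mathcal A|^T)}{N}.\tag{13}$$

(b) If $0<\beta<(T-1)/2$, there is a noiseless environment with binary outcomes, $T+2$ actions and $V^*\ge\lfloor T/2\rfloor\log2$ in which the following holds. From initial policies whose action probabilities are arbitrarily close to uniform, (12) fails to converge and

$$\limsup_{t\to\infty}U(\pi_t)\le(2\beta+2)\log2.$$

Appendix D proves both parts. The factor $T-1$ arises because one action can reveal each of $T-1$ earlier outcomes, given the others, and (1) counts every deletion separately. Part (b) realizes this effect with a parity query.

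With $\beta=T-1$, the initial sources of Propositions 1 and 3 lead to within one nat of $V^*$ in $O(T^2\log T)$ rounds. A penalty of order $T$ is necessary to guarantee any constant fraction of $V^*$. The proposition makes no claim for $(T-1)/2\le\beta<T-1$.

## 6 Related work and conclusion

**Predictive credit.** Elmoznino et al. (2026) introduce the complete deletion sum, extending NDIGO (Azar et al., 2019). The closest work is Anonymous (2026), from which we take the refitting question, the paired optimum and the role of retained actions. That paper also shows that a rare source component can change predictions on another policy's records. Our replay construction uses this amplification and bounds how long it can survive further training.

**Retraining and replay.** Perdomo et al. (2020) and Mandal et al. (2023) prove convergence of retraining under sensitivity conditions together with curvature or regularization. Khorsandi et al. (2025) allow arbitrary combinations of past distributions and prove lower bounds on geometric convergence rates under such conditions. Proposition 3 instead gives a sharp exponent in the episode length and controls acquired information. Its counting argument resembles the sparsity lower bound for Frank–Wolfe methods (Jaggi, 2013). Slow convergence is also known for fictitious play (Daskalakis and Pan, 2014).

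Our upper bounds adapt standard arguments. Appendix C uses follow-the-leader telescoping (Cesa-Bianchi and Lugosi, 2006). Appendix D.1 uses the relative-smoothness analysis of Blahut–Arimoto iterations (He et al., 2023), after bounding the smoothness constant of the deletion reward.

**Computation by dynamics.** Simulating machines by local rules is classical (Smith, 1971). Hardness results are known for majority networks (Goles et al., 2016) and for a policy-iteration rule (Fearnley and Savani, 2015). Symmetric threshold networks with synchronous updates have period at most two (Goles and Olivos, 1980). In Section 3, the asymmetry of KL divergence supplies directed inputs, and the policy's exponentially many histories supply the memory.

The information guaranteed by a self-fitted optimum need not be reached by refitting in any practical number of rounds. This holds with exact predictions, unique best responses and nearly uniform initial records. The constructions are worst cases, and they do not establish how predictors that generalize across records behave. They show that a polynomial guarantee for exact refitting requires further assumptions or a different policy update, such as (12).

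## A THE PATHWISE INFORMATION BOUND

Fix a feasible record. Let $q_k$ be the posterior after $k$ observations. For $k\ge j$, let $q_k^{-j}$ omit likelihood $j$, so that $q_j^{-j}=q_{j-1}$. At any $\theta$ with $q_T(\theta)>0$, Bayes' rule gives, for $k>j$,

$$\frac{f(Y_k\mid H_k)}{m_{\rm do}(Y_k\mid S_{jk})}=\frac{q_{k-1}(\theta)/q_{k-1}^{-j}(\theta)}{q_k(\theta)/q_k^{-j}(\theta)}.$$

Take logarithms and sum first over $k$ and then over $j$:

$$G(m_{\rm do})=\log\frac{q_T(\theta)}{p(\theta)}-\sum_{j=1}^T\log\frac{q_T(\theta)}{q_T^{-j}(\theta)}.$$

The left side does not depend on $\theta$. Averaging under $q_T$ turns each subtracted term into a nonnegative divergence, which proves the pathwise bound in (3). Averaging over records gives $R(\pi,m_{\rm do})\le U(\pi)$. Equation (2) gives $V(\pi)\le R(\pi,m_{\rm do})$.

## B A MACHINE INSIDE A MAJORITY NETWORK

### B.1 Configurations as a recurrence

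Encode a cell by its tape letter and, if the head is present, the machine state. Its next symbol is a fixed function $\Phi$ of itself and its two neighbors. A neighbor matters only when it carries the head. Add a symbol $\dagger$, and let $\Phi$ return $\dagger$ whenever an argument is $\dagger$ or carries the halting state. On the remaining triples that never occur, define $\Phi$ arbitrarily.

Write the initial configuration as $s_{-L},\ldots,s_{-1}$, preceded by blanks. For $\tau\ge0$, define

$$s_\tau=\Phi(s_{\tau-L-1},s_{\tau-L},s_{\tau-L+1}).\tag{B.1}$$

Successive blocks of length $L$ are the successive machine configurations until it halts. Joining the blocks has no effect, because their end cells never carry the head. In particular, $s_\tau\ne\dagger$ for $\tau$ below the running time.

If the machine halts, $\dagger$ appears. An occurrence at $\tau$ forces occurrences at $\tau+L$ and $\tau+L+1$. These offsets are coprime, so every sufficiently late symbol is $\dagger$.

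### B.2 A fixed circuit with long delays

Represent each symbol by an indicator wire. Each indicator of $\Phi$ is an OR of ANDs of input indicators. Two-input AND and OR are majority gates with a constant third input. Hence a layered circuit of fixed size and depth $D$, made of copy and majority nodes, computes $\Phi$.

Let the first layer copy the last layer's indicators with delays $L+i-3(D-1)$, for $i\in\{-1,0,1\}$. Give every other arc delay three. Each constant is a node that copies itself along a loop. For large $L$, all delays lie between $3$ and $L+2$.

We assign each node $v$ a value $v(\tau)$ at every integer $\tau$. The last layer encodes $s_\tau$, the constants keep their values, and the other nodes follow their gate rules. Total delays through the circuit are $L-1$, $L$ and $L+1$. By (B.1), the last layer also follows its gate rules for $\tau\ge0$.

### B.3 Embedding the delays

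Write $L=2^r$. Let $g_0=0,g_1,\ldots,g_{L-1}$ be the reflected Gray code on $r$ coordinates, whose consecutive words are adjacent. Add a coordinate vector $e_v$ for each node and two coordinate vectors $d_a,d'_a$ for each arc. The total dimension is $r+O(1)$. Choose $n_0$ so that it equals $n-3$.

Place node $v$ at $e_v$. For an arc $a$ from $u$ to $v$ with delay $k+3$, use the path

$$e_u,\ \ e_u+d_a,\ \ d_a+g_0,\ldots,d_a+g_k,\ \ d_a+d'_a+g_k,\ \ d'_a+g_k,\ldots,d'_a+g_0,\ \ d'_a+e_v,\ \ e_v.$$

It has $2(k+3)$ edges. Its interior vertices are distinct, and each uses a coordinate private to $a$. Different paths therefore have disjoint interiors.

Each interior vertex copies its predecessor. Each node takes as inputs the last interior vertices of its incoming paths. At time $t$, assign $u(\lfloor t/2\rfloor)$ to node $u$. Assign $u(\lfloor(t-i)/2\rfloor)$ to the interior vertex $i$ steps along an arc from $u$. These values obey the network update for all $t\ge0$, because each path is twice as long as its delay. Their values at $t=0$ define the initial state.

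### B.4 Making halting visible

Three further coordinates divide $\{0,1\}^n$ into eight blocks. Place the circuit in block $000$, and initialize all other vertices to zero. Assign their inputs as follows.

- In block $100$, the vertex adjacent to the circuit's output indicator for $\dagger$ copies that indicator. Call this vertex the root. Every other vertex copies the neighbor obtained by flipping its first coordinate that differs from the root.
- In block $110$, each vertex takes the majority of its neighbors in blocks $100$, $010$ and $111$.
- In the five blocks other than $000$, $100$ and $110$, each vertex copies its neighbor across the first within-block coordinate. These blocks stay zero.
- Unused vertices of block $000$ copy their neighbors in block $010$.

Until $\dagger$ appears, every vertex of block $110$ has three agreeing inputs. Every other vertex has at least one. Thus $a_t\ge10/8$, which proves (i).

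After halting, block $100$ eventually holds only ones. Each vertex of block $110$ then has exactly two agreeing inputs. All but $O(1)$ of the other vertices have a single input, which proves (ii).

If $P$ is an eventual period of $z_t$, so is $2P$. Then $s_\tau$ has eventual period $P$, and at most $P$ words of length $L$ recur in it. This proves (iii).

The Gray code and its inverse are computable in polynomial time. A vertex's coordinates therefore give its block, arc, position and inputs. Its initial value depends on a bounded number of initial cells. This proves (iv) and completes Lemma 2. ∎

## C EQUAL-WEIGHT REPLAY

Let $P_\pi$ denote a record law. Put $M_t=P_{\mu_0}+P_{\pi_1}+\cdots+P_{\pi_t}$ and $m_t=m_{\mu_t}$. Extend $R$ linearly to measures, and write $F_t=R(M_t,m_t)$. By (2), $m_t$ minimizes $R(M_t,\cdot)$. Hence

$$F_{t+1}\ge F_t+R(\pi_{t+1},m_{t+1}).$$

Comparing the response with a maximizer of $V$, equation (2) also gives $R(\pi_{t+1},m_t)\ge V^*$.

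For each pair $j<k$, let $M_t^{jk}(s,y)$ be the marginal mass of $(S_{jk},Y_k)=(s,y)$. These masses, and their sums over $y$, are nondecreasing in $t$. Each cell has probability at most one under $\pi_{t+1}$. Summing over feasible cells,

$$R(\pi_{t+1},m_t)-R(\pi_{t+1},m_{t+1})=\sum_{j<k}\mathbb E_{\pi_{t+1}}\log\frac{m_{t+1}(Y_k\mid S_{jk})}{m_t(Y_k\mid S_{jk})}\le\sum_{j<k}\sum_{s,y}\log\frac{M_{t+1}^{jk}(s,y)}{M_t^{jk}(s,y)}.$$

The right side telescopes over rounds and has at most $T^2(|\mathcal A||\mathcal Y|)^T$ terms. Every policy satisfies $P_\pi\le|\mathcal A|^TP_{\rm unif}\le2|\mathcal A|^TP_{\mu_0}$. Since $F_0\ge0$,

$$F_N\ge NV^*-T^2(|\mathcal A||\mathcal Y|)^T\log(1+2N|\mathcal A|^T).$$

Finally, (2) and (3) give $F_N\le R(M_N,m_{\rm do})\le T\log|\mathcal Y|+\sum_{t=1}^NU(\pi_t)$. This proves (9). ∎

## D PENALIZED RESPONSES

### D.1 Convergence

Let $\pi$ have full support. Put $r(H_k)=\sum_{j<k}\mathrm{KL}(f(\cdot\mid H_k)\|m_\pi(\cdot\mid S_{jk}))$ and $v(h_T)=0$. Define backward in time

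$$Q(H_k)=r(H_k)+\mathbb E[v(h_k)\mid H_k],\qquad v(h)=\beta\log\sum_a\pi(a\mid h)e^{Q(h,a)/\beta}.$$

The policy $\pi'(a\mid h)=\pi(a\mid h)e^{[Q(h,a)-v(h)]/\beta}$ has full support. Telescoping $v$ along a record shows that, for every policy $\sigma$,

$$R(\sigma,m_\pi)-\beta\,\mathrm{KL}(\sigma\|\pi)=v(\varnothing)-\beta\,\mathrm{KL}(\sigma\|\pi').\tag{D.1}$$

Thus $\pi'$ is the update (12).

Fix $j<T$ and erase $Y_j$ from the complete record. By data processing, the divergence between the erased laws under $\sigma$ and $\pi$ is at most $\mathrm{KL}(\sigma\|\pi)$. Its chain-rule expansion has nonnegative terms and includes $\sum_{k>j}\mathbb E_\sigma\mathrm{KL}(m_\sigma\|m_\pi)$. Summing over $j$ in (2),

$$V(\sigma)\le R(\sigma,m_\pi)\le V(\sigma)+(T-1)\,\mathrm{KL}(\sigma\|\pi).\tag{D.2}$$

For $\beta\ge T-1$, setting $\sigma=\pi'$ in (D.1) and (D.2) gives $v(\varnothing)\le V(\pi')$. For general $\sigma$, they then give

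$$V(\sigma)-V(\pi')\le\beta\big[\mathrm{KL}(\sigma\|\pi)-\mathrm{KL}(\sigma\|\pi')\big].$$

Taking $\sigma=\pi$ shows that $V(\pi_t)$ is nondecreasing. Taking $\sigma$ to maximize $V$ and summing over rounds gives

$$N[V^*-V(\pi_N)]\le\beta\,\mathrm{KL}(\sigma\|\pi_0)\le\beta\log(2|\mathcal A|^T).$$

Together with (3), this proves Proposition 4(a).

### D.2 Collapse under a smaller penalty

Put $n=\lfloor2\beta\rfloor+1\le T-1$ and $\gamma=n/\beta>2$. To the model with $T$ independent bits, add two queries labeled $0$ and $1$. Both return $\theta_1\oplus\cdots\oplus\theta_n$. A predetermined paired schedule gives $V^*\ge\lfloor T/2\rfloor\log2$.

Let $a^*$ query coordinates $1,\ldots,n$ and then query coordinate $n+1$ until it has made $T-1$ queries. Consider full-support policies that first draw a plan independently of $\theta$. An ordinary plan is any complete query sequence other than $a^*$ followed by a parity query. The special plan plays $a^*$ and then a parity query, whose label equals the observed parity with probability $w$.

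Uniform querying has this form with $w=1/2$. For $\pi_0$, keep its plan probabilities and choose any $w_0\in(0,1)$ other than $1/2$.

Along an ordinary plan, $m_\pi=m_{\rm do}$. Observations are linear functions of uniform bits, so each predictive probability is $1$ or $1/2$, as determined by the queries. The plan's reward is a constant in $[0,T^2\log2]$.

Along the special plan, flipping any of the first $n$ outcomes reverses whether the label matches the parity. The last query therefore earns $n\log(1/w)$ for a matching label and $n\log(1/(1-w))$ otherwise. The earlier queries earn a nonnegative constant.

Thus $G(m_\pi)$ depends only on the plan and the match indicator, which are jointly independent of $\theta$. The law proportional to $P_\pi e^{G(m_\pi)/\beta}$ is consequently the law of a policy $\pi'$ of the same form. The objective in (12), evaluated at $\sigma$, equals a constant minus $\beta\,\mathrm{KL}(\sigma\|\pi')$. So $\pi'$ is the update, and

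$$\log\frac{w_{t+1}}{1-w_{t+1}}=(1-\gamma)\log\frac{w_t}{1-w_t}.$$

These log odds alternate in sign and diverge in magnitude. Before normalization, the special plan's probability is multiplied by at least $w_t^{1-\gamma}+(1-w_t)^{1-\gamma}$, which tends to infinity. Each ordinary plan's probability is multiplied by at most $2^{T^2/\beta}$.

The probability of the special plan therefore tends to one, while its last action keeps oscillating. This plan acquires at most $n+1\le2\beta+2$ bits, which proves Proposition 4(b). ∎
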